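# A Sharp Degree Threshold for Testing Relational Dependence under Gaussian-Smoothed Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

A relational independence test asks whether the outcome at a node is independent of its neighbors' attributes, without being told how those attributes are aggregated. The consistency theory of Ahsan et al. (2022) assumes bounded degree and gives no rates. We determine how far any test can go beyond it. Our model has bounded scalar attributes, binary outcomes, stationary finite-range dependence, and an arbitrary aggregation function applied to Gaussian-perturbed attributes. Consider networks with $n$ nodes and maximum degree $\exp\sqrt{\kappa\log n\log\log n}$. For $0<\kappa<3$ we find the exact minimax exponent, which has three phases. For $\kappa>3$, no test asymptotically beats guessing in the worst case, even against nearly deterministic dependence. The threshold is the same at every fixed level of smoothing. It is absent on regular networks with independent attributes and conditionally independent outcomes, where nearly parametric rates hold up to degree $\sqrt n/2$.

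## 1 Introduction

Many questions about networks ask whether an individual's behavior depends on that of their peers. The peers' attributes form an unordered collection, called a relational variable, and the analyst rarely knows which feature of this collection matters.

**Example 1.** *Omar follows a debate when his friends seem evenly divided, and ignores it when they seem to agree on either side. Is his attention independent of their opinions?*

It is not, although it may be independent of the opinion of each single friend. Ahsan et al. (2022) proposed the test NIRD to spare the analyst the choice of an aggregate. It applies the Hilbert-Schmidt independence criterion (HSIC) to the kernel mean of the neighbors' attributes. Their work leaves three questions. First, kernel means can miss the dependence in Example 1, so how large must a sufficient representation be? Second, what rates are possible? They name rates as an open direction. Third, how far can their assumption of bounded degree be relaxed?

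In this work we answer these questions for marginal tests with bounded scalar attributes, binary outcomes, and stationary finite-range dependence. An outcome may respond in any way to the neighbors' attributes as perceived through a fixed amount of Gaussian noise. Our contributions are:

1. the size of the smallest sufficient linear representation of a large neighborhood, with sharp constants in the exponent;
2. a sharp threshold for uniformly consistent testing, at maximum degree $\exp\sqrt{(3+o(1))\log n\log\log n}$;
3. the minimax exponent below this threshold, and a test that attains it;
4. a nearly parametric rate on regular networks of degree up to $\sqrt n/2$, when attributes are i.i.d. and outcomes are conditionally independent.

The lower bounds apply to all tests, not only to kernel tests.

## 2 Related Work

HSIC is due to Gretton et al. (2005). Lee and Honavar (2017) and Ahsan et al. (2022) develop kernel tests for relational variables. Minimax rates for independence testing are known for i.i.d. data under Sobolev-type conditions (Berrett et al., 2021; Albert et al., 2022). Recent work treats the local power of HSIC under weak dependence (Diz-Castro et al., 2026) and lower bounds for estimating it (Cribeiro-Ramallo et al., 2026). Gao et al. (2026) prove that specification testing of exposure mappings is impossible when units have their own outcome functions. In our model, nodes of equal degree share one aggregation function. We know of no earlier degree threshold for this problem.

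A noisy unordered sample is a permutation mixture. Han and Niles-Weed (2024) compare such a mixture with its own i.i.d. counterpart through a permanent inequality, and Liang and Han (2025) sharpen the comparison. Lemma 2 adapts the complex Gaussian argument of Han and Niles-Weed to uncentered vectors. We apply it with growing weights to obtain polynomially accurate approximations. Lemma 5 is a code for a noisy permutation channel in the sense of Makur (2020). Its size reflects the metric entropy of Gaussian mixtures, for which moment matching is the standard tool (Ghosal and van der Vaart, 2001; Wu and Yang, 2020).

Bachmayr et al. (2021) count symmetric polynomials by integer partitions, and related spectral expansions appear for broken samples (Jiao et al., 2025). For their analytic class, Theorem 2.5 of Bachmayr et al. requires a polynomial degree at least proportional to the number of variables. This is far too costly at the degrees considered here.

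Our lower bounds use the paired perturbation of Paninski (2008). They also use a device from closeness testing, in which light cells are hidden among heavy ones (Chan et al., 2014; Diakonikolas and Kane, 2016). These two ideas do not give the last two phases of our rate, which require a further construction based on hidden hyperplanes.

## 3 Problem Definition

We observe an undirected graph $G$ on $n$ nodes. Each node $v$ has an observed attribute $X_v\in[-1,1]$ and outcome $Y_v\in\{-1,1\}$. The relational variable $\sigma_X(v)$ is the multiset of attributes of the neighbors of $v$. We write $\mathcal M_k$ for the multisets of $k$ points in $[-1,1]$. The Wasserstein distance $W_1$ on $\mathcal M_k$ is the mean absolute difference of the sorted vectors. A number $s>0$ and an integer $r\ge2$ are fixed and known throughout.

**Definition 1 (Smoothed Aggregate).** The class $\mathcal F_k$ consists of the functions
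$$f(x)=\mathbb E\,g(x+s\xi),\qquad x\in\mathcal M_k,\quad \xi\sim N(0,I_k),$$
where $g:\mathbb R^k\to[-1,1]$ is any measurable symmetric function.

The function $g$ may depend on a threshold count, a variance, an entropy, or any other summary of the perceived attributes. We make four assumptions.

**A1.** Every degree lies between $1$ and $d$.

**A2.** The law of $(\sigma_X(v),Y_v)$ depends only on the degree of $v$.

**A3.** The data on any two node sets at distance greater than $r$ are independent.

**A4.** For each $k$ there is $f_k\in\mathcal F_k$ with $\mathbb E[Y_v\mid\sigma_X(v)]=f_k(\sigma_X(v))$ at nodes of degree $k$.

A2 is our form of stationarity, which Ahsan et al. state along an ordering of the nodes. A3 is stronger than their weak dependence condition. This strengthens our lower bounds and restricts our upper bounds.

**Definition 2 (Strength of Relational Dependence).** For a law $P$ of the data, let
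$$\operatorname{dep}(P)=\frac1n\sum_v\mathbb E\big|\mathbb E[Y_v\mid\sigma_X(v)]-\mathbb EY_v\big|\in[0,1].$$

Each term is twice the total variation distance between the law of $(\sigma_X(v),Y_v)$ and the product of its marginals. Thus $\operatorname{dep}(P)=0$ is exactly relational marginal independence at every node.

**Definition 3 (Minimax Separation).** Let
$$\operatorname{Risk}(n,d,\varepsilon)=\max_G\inf_T\Big[\sup_{\operatorname{dep}(P)=0}P(T\text{ rejects})+\sup_{\operatorname{dep}(P)\ge\varepsilon}P(T\text{ accepts})\Big],$$
where $G$ and $P$ satisfy A1–A4 and $T$ ranges over all tests. The minimax separation $\varepsilon^*(n,d)$ is the infimum of those $\varepsilon$ with $\operatorname{Risk}(n,d,\varepsilon)\le1/2$.

Guessing has risk $1$. Limits are taken as $n\to\infty$ unless stated otherwise.

## 4 Limits of Relational Independence Tests

We first determine the size of a sufficient representation and build a test from it. We then state the optimal rates. All proofs are in the Appendix.

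### 4.1 Sufficient Aggregate Representations

Kernel means are not sufficient. Take a $k$-regular graph with $k\ge2$, let the attributes be independent fair signs, and let $f(x)=e^{-s^2/2}\cos(k^{-1/2}\sum_ix_i)$. This function belongs to $\mathcal F_k$ and is not constant on sign vectors. Since it is even, $Y_v$ is independent of each single neighbor's attribute. The population value of NIRD is therefore zero for every kernel.

The size of a sufficient representation is governed by
$$H(d)=\frac{(\log d)^2}{4\log\log d},\qquad B(n)=\frac{2\pi}{\sqrt3}\sqrt{\frac{\log n}{\log\log n}}.$$
On a logarithmic scale, $H(d)$ counts the neighborhoods that remain distinguishable through the noise. The term $B(n)$ counts the features needed near one such neighborhood.

**Lemma 1.** *Let $k\ge1$ and $R\ge16$, and let $\mathcal X\subseteq\mathcal M_k$ be a Borel set of $W_1$-diameter at most $\sqrt{R/k}$. The following hold with*
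$$D=\exp\{(1+o(1))(H(R)+B(n))\},$$
*where the $o(1)$ is uniform in $k$, $R$ and $\mathcal X$.*

*(a) The set $\mathcal X$ splits into at most $D$ cells. Each cell has a map $x\mapsto L_x$ into a Hilbert space, with $\|L_x\|$ bounded by a constant depending only on $s$. On the cell, every $f\in\mathcal F_k$ equals $\langle g,L_x\rangle$ for some $\|g\|\le1$.*

*(b) There is a linear space $V$ of measurable functions, of dimension at most $D$, that approximates every $f\in\mathcal F_k$ uniformly on $\mathcal X$ within $n^{-1/2}$.*

Taking $R=4d$ covers all of $\mathcal M_k$ for every $k\le d$. The resulting dimension is optimal.

**Theorem 1.** *Let $d\ge\log n$. The least dimension of a linear space that approximates every $f\in\mathcal F_d$ uniformly within $n^{-1/2}$ is $\exp\{(1+o(1))(H(d)+B(n))\}$.*

### 4.2 A Relational Marginal Independence Test

We treat each degree $k$ separately, using Lemma 1 with $\mathcal X=\mathcal M_k$ and $R=4d$. Choose a maximal set of nodes of degree $k$ at pairwise distance greater than $r+2$. Keep $4m$ of them, with $m$ as large as possible, and skip this degree if $m<2$. For $i\le2m$, put
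$$S_i=\sigma_X(v_i),\qquad Z_i=(Y_{v_i}-Y_{v_{2m+i}})/2.$$
By A2 and A3 these pairs are i.i.d. They satisfy $\mathbb E[Z_i\mid S_i]=h(S_i)$, where $h=(f_k-\mathbb Ef_k(S_1))/2\in\mathcal F_k$.

Let $\Pi$ be the orthogonal projection onto $\{(\psi(S_i))_{i\le2m}:\psi\in V\}$. The first statistic is
$$T_1=\sum_{i\ne j}\Pi_{ij}Z_iZ_j.$$
It can miss signal at points of high leverage. The second statistic examines such points, namely the region
$$\mathcal A=\Big\{x:\ \psi(x)^2>\sum_{i\le m}\psi(S_i)^2\text{ for some }\psi\in V\Big\}.$$
Within each cell, group the indices $i>m$ with $S_i\in\mathcal A$ into disjoint consecutive pairs, and set
$$T_2=\sum_{\text{pairs }\{i,j\}}Z_iZ_j\langle L_{S_i},L_{S_j}\rangle .$$
The inner product is the normalized permanent of a $k\times k$ kernel matrix between two neighborhoods. NIRD uses the average entry of such a matrix.

Let $n_*=\min(n,D)$. The test rejects if $T_1>d\sqrt D$ or $T_2>d\sqrt{n_*}$ for some degree.

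### 4.3 Optimal Rates and the Degree Threshold

**Theorem 2.** *Under A1–A4, let $\log d=\sqrt{(\kappa+o(1))\log n\log\log n}$ for a fixed $\kappa>0$.*

*(a) If $\kappa<3$, then $\varepsilon^*(n,d)=n^{-\beta(\kappa)+o(1)}$, where*
$$\beta(\kappa)=\begin{cases}(4-\kappa)/8,&0<\kappa\le8/5,\\ (16-7\kappa)/16,&8/5\le\kappa\le2,\\ (3-\kappa)/8,&2\le\kappa<3.\end{cases}$$
*The test of Section 4.2 attains this exponent with both error probabilities tending to zero.*

*(b) If $\kappa>3$, then $\operatorname{Risk}(n,d,\varepsilon)\to1$ for every fixed $\varepsilon\in(0,1)$.*

For smaller degrees we also identify the subpolynomial factor.

**Theorem 3.** *Under A1–A4, if $\log n\le d\le\exp\sqrt{\log n\log\log n}$, then*
$$\varepsilon^*(n,d)=n^{-1/2}\exp\Big\{\big(\tfrac14+o(1)\big)\big(H(d)+B(n)\big)\Big\}.$$

Risk is nondecreasing in $d$. Hence Theorem 2(b) extends to all larger degrees, and separation $n^{-1/2+o(1)}$ suffices for all $d\le\log n$. None of the leading constants depends on $s$ or $r$.

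The lower bounds use disjoint complete bipartite graphs with dependence of range two. In the last two phases, the neighborhoods in each cell lie at distance about $a$ from a hidden hyperplane, and the outcome responds to the side on which they lie. Few samples fall in any cell, so the hyperplane cannot be learned. A pair of samples then carries a signal of order at most $a^4$, compared with $a^2$ for an effect that is constant on the cell.

### 4.4 Independent Attributes

High degree alone does not cause the threshold.

**Theorem 4.** *Fix $\eta>0$ and let $G$ be $d$-regular with $1\le d\le\sqrt n/2$. Suppose the attributes are i.i.d. from an unknown law. Suppose that, given the attributes, the outcomes are independent with means $f(\sigma_X(v))$ for some $f\in\mathcal F_d$. Then there is a test whose Type I error, and whose Type II error against*
$$\operatorname{dep}(P)\ge n^{-1/2}\exp\{(\tfrac14+\eta)B(n)\},$$
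*tend to zero uniformly.*

## 5 Conclusion

For smoothed aggregates under A1–A4, bounded degree can be relaxed to degree $\exp\sqrt{\kappa\log n\log\log n}$ for every $\kappa<3$, and for no $\kappa>3$. The results are asymptotic and worst-case over networks, and we make no claim that the test is practical at moderate sizes. Upper bounds under infinite-range dependence, conditional tests, and vector attributes are not treated here.

## Appendix A: Proofs

Throughout, $n$ is large. Constants $C$ may depend on $s$ and on other fixed parameters, but never on $n$ or on a degree. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$. We use the Hardy–Ramanujan theorem: the number of partitions of $N$, and hence also of all integers up to $N$, is $\exp\{(1+o(1))\pi\sqrt{2N/3}\}$.

### A.1 The Representation

Let $\operatorname{Sym}$ denote the average of a tensor over all permutations of its factors.

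**Lemma 2.** *Let $b_1,\dots,b_k$ be vectors in a real Hilbert space, with mean $\bar b$, and let $\Sigma=k^{-1}\sum_ib_i\otimes b_i$. Suppose $\|\Sigma\|\le1-\gamma$ with $\gamma>0$, $\operatorname{tr}\Sigma\le A$, and $k\|\bar b\|^2\le A$. Then*
$$\Big\|\operatorname{Sym}\bigotimes_i(1\oplus b_i)\Big\|^2\le e^{2A/\gamma}.$$

*Proof.* We may work in finite dimension. Put $a_i=1\oplus b_i$, and let $\lambda_0\ge\lambda_1\ge\cdots$ be the eigenvalues of $M=k^{-1}\sum_ia_i\otimes a_i$. Let $z$ be a standard complex Gaussian vector. By Wick's formula and the AM–GM inequality, the squared norm equals
$$\frac{\operatorname{per}(\langle a_i,a_j\rangle)}{k!}=\frac{\mathbb E\prod_i|\langle a_i,z\rangle|^2}{k!}\le\frac{\mathbb E(z^*Mz)^k}{k!}=\sum_{|\alpha|=k}\lambda^\alpha .$$
The last step holds because $z^*Mz$ is a sum of independent exponential variables with means $\lambda_j$.

We have $\lambda_0\ge1$, so $\sum_{j\ge1}\lambda_j\le A$. Interlacing gives $\lambda_1\le1-\gamma$. The inequality $2u\langle\bar b,h\rangle\le u^2\|\bar b\|^2/\gamma+\gamma\|h\|^2$ gives $\lambda_0\le1+\|\bar b\|^2/\gamma$. The sum is therefore at most $\lambda_0^k\prod_{j\ge1}(1-\lambda_j)^{-1}\le e^{A/\gamma}e^{A/\gamma}$. ∎

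**Proof of Lemma 1.**

*Step 1: one neighbor.* Let $\varphi_t$ be the density of $N(t,s^2)$. Fix $x^0\in\mathcal M_k$ and put $q=k^{-1}\sum_i\varphi_{x_i^0}$. Let $\mathcal H_0$ be the mean-zero subspace of $L^2(q)$. The Hermite generating function gives
$$b(t):=\varphi_t/q-1=\sum_{j\ge0}t^j\beta_j,\qquad \beta_0=\frac{\varphi_0}{q}-1,\quad\beta_j(u)=\frac{\varphi_0(u)\operatorname{He}_j(u/s)}{s^jj!\,q(u)}\quad(j\ge1).$$
We have $\varphi_0(u)/q(u)\le\exp\{(|u|+1/2)/s^2\}$, and Gaussian hypercontractivity gives $\|\operatorname{He}_j\|_4^2\le3^jj!$. By Cauchy–Schwarz, $\beta_j\in\mathcal H_0$ and
$$\|\beta_j\|\le C_0^{j+1}/\sqrt{j!},\tag{1}$$
where $C_0\ge1$ depends only on $s$. In particular, $b$ is bounded and Lipschitz on $[-1,1]$, uniformly in $x^0$.

Let $\gamma=\int\min_{|t|\le1}\varphi_t>0$, and write $\varphi_t=\gamma\nu+(1-\gamma)\nu_t$ with probability densities $\nu,\nu_t$. For $h\in\mathcal H_0$, the numbers $\langle b(x_i^0),h\rangle=\int h\varphi_{x_i^0}$ average to zero. Subtracting $\gamma\int h\nu$ can only increase their mean square, so
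$$\frac1k\sum_i\langle b(x_i^0),h\rangle^2\le\frac{(1-\gamma)^2}k\sum_i\int h^2\nu_{x_i^0}\le(1-\gamma)\|h\|^2 .$$
Since $b$ is bounded and Lipschitz, there is $\delta_0=\delta_0(s)>0$ such that
$$\Big\|\frac1k\sum_ib(x_i)\otimes b(x_i)\Big\|\le1-\gamma/2\qquad\text{whenever }W_1(x,x^0)\le\delta_0.\tag{2}$$

*Step 2: cells.* On $\mathcal X$, the moment $M_j(x)=k^{-1}\sum_ix_i^j$ ranges within an interval of length $j\sqrt{R/k}$. For each $j\ge1$, cut this interval into $\lceil j(2C_0)^j\sqrt{R/j!}\,\rceil$ equal pieces. Also split the probability measures on $[-1,1]$ into $O(1)$ Borel sets of $W_1$-diameter at most $\delta_0$. The cells are the common refinement. Choose a point $x^0$ in each cell. Throughout that cell, (2) holds and
$$|M_j(x)-M_j(x^0)|\le(2C_0)^{-j}\sqrt{j!/k}\qquad(j\ge1).\tag{3}$$
As $R\to\infty$, only moments with $j\le(1+o(1))\log R/\log\log R$ are cut. By Stirling's formula, the logarithm of the number of cells is at most
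$$\frac12\sum_{j\ge1}(\log R-\log j!)_++O\Big(\frac{\log^2R}{(\log\log R)^2}\Big)=(1+o(1))H(R).$$
For bounded $R$ it is $O(1)=o(B(n))$.

*Step 3: weights.* Fix a cell and $\eta\in(0,1/8)$. Let $e_0,e_1,\dots$ be obtained from $\beta_0,\beta_1,\dots$ by Gram–Schmidt, omitting any index that gives zero. Put $J=\lceil\log R+(\log n)^{1/2-\eta}\rceil$. Choose a constant $w\in(1,2)$ with $w^2(1-\gamma/2)\le1-\gamma/4$. Define $We_j=w_je_j$, where
$$w_j=w\quad(j\le J),\qquad w_j=(j!)^{(1-\eta)/2}\quad(j>J).$$
The weights are nondecreasing, so $\|W\beta_j\|$ and $\|(W-w)\beta_j\|$ are at most $w_j\|\beta_j\|$. For $j>J$ we have $R\le e^j$, and (1) gives
$$j\sqrt R\,w_j\|\beta_j\|\le2^{-j}.\tag{4}$$
Since $(W-w)\beta_j=0$ for $j\le J$, it follows that $\|Wb(t)-wb(t)\|\le2^{-J}$ on $[-1,1]$.

Let $x$ be in the cell. The vectors $Wb(x_i)$ are bounded, and by (2) their second-moment operator has norm at most $1-\gamma/8$. Because $\sum_ib(x_i^0)=0$, their mean is $\sum_{j\ge1}(M_j(x)-M_j(x^0))W\beta_j$. Its norm is at most $2C_0/\sqrt k$, by (1) and (3) for $j\le J$ and by (4) for $j>J$. Lemma 2 now gives
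$$\Big\|\operatorname{Sym}\bigotimes_i(1+Wb(x_i))\Big\|\le C_1,\tag{5}$$
where $C_1$ depends only on $s$.

*Step 4: features.* Let $L_x=\operatorname{Sym}\bigotimes_i(1+b(x_i))\in L^2(q^{\otimes k})$. This is the density of a random permutation of $x+s\xi$ relative to $q^{\otimes k}$. Hence $f(x)=\langle g,L_x\rangle$ with $\|g\|\le1$.

For nonnegative integers $\mathbf m=(m_j)$ with $\sum m_j\le k$, let $E_{\mathbf m}$ be the normalized symmetric tensor with $m_j$ factors $e_j$ and all remaining factors $1$. These tensors are orthonormal, and $L_x$ lies in their closed span. With $w^{\mathbf m}=\prod_jw_j^{m_j}$, inequality (5) reads
$$\sum_{\mathbf m}(w^{\mathbf m})^2\langle L_x,E_{\mathbf m}\rangle^2\le C_1^2 .$$
This proves (a). Discarding the terms with $w^{\mathbf m}>C_1\sqrt n$ changes $L_x$, and hence $f(x)$, by at most $n^{-1/2}$. Let $V$ be spanned by the retained functions $x\mapsto\langle L_x,E_{\mathbf m}\rangle$ of all cells, each extended by zero outside its cell.

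It remains to count the retained terms in one cell. Each $m_j$ is at most $C\log n$, so the indices $j\le J$ allow $\exp\{O(J\log\log n)\}$ choices. This exponent is $o(H(R)+B(n))$, as one sees by considering $\log R\le(\log n)^{1/3}$ and its complement separately. For $j>J$ we have $\log w_j\ge(\frac14-\eta)j\log\log n$, and so
$$\sum_{j>J}jm_j\le\frac{(2+o(1))\log n}{(1-4\eta)\log\log n}.$$
By Hardy–Ramanujan, these indices allow at most $\exp\{((1-4\eta)^{-1/2}+o(1))B(n)\}$ choices. Since $\eta$ is arbitrary, (b) follows. ∎

### A.2 Upper Bounds

**Lemma 3.** *Let $Z_i\in[-1,1]$ be independent with mean vector $\theta$. Let $\Pi$ be an orthogonal projection of rank at most $D$ with $\|(I-\Pi)\theta\|\le1$. Put $T=\sum_{i\ne j}\Pi_{ij}Z_iZ_j$ and $A=\sum_i(1-\Pi_{ii})\theta_i^2$. Then*
$$\mathbb ET\ge A-1,\qquad\operatorname{Var}T\le8A+8+2D.$$
*If $\theta=0$, then $\mathbb ET^2\le2D$.*

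*Proof.* Let $Q=\Pi-\operatorname{diag}\Pi=(I-\operatorname{diag}\Pi)-(I-\Pi)$. Then $\mathbb ET=\theta^\top Q\theta\ge A-1$. Since $Q$ has zero diagonal, $\operatorname{Var}T\le4\|Q\theta\|^2+2\|Q\|_F^2$. Finally, $\|Q\theta\|^2\le2A+2$ and $\|Q\|_F^2\le D$. ∎

**Lemma 4.** *Let $d\ge\log n$ and $t=d^2D^{1/4}\max(n^{1/2},n_*^{5/8})$. Both errors of the test in Section 4.2 tend to zero uniformly at separation $\varepsilon=d^{r+5}t/n$.*

*Proof.* Fix a degree, and let $\mu$ be the law of $S_1$. In any sample, the leverage of $S_i$ is the corresponding diagonal entry of the projection. It equals
$$\max\Big\{\psi(S_i)^2:\psi\in V,\ \sum_j\psi(S_j)^2\le1\Big\}.$$
Leverages sum to at most $D$, so at most $2D$ of them exceed $1/2$. The event $S_{m+1}\in\mathcal A$ says that $S_{m+1}$ has leverage above $1/2$ among $S_1,\dots,S_{m+1}$. By exchangeability, $\Lambda:=m\mu(\mathcal A)$ satisfies $\mathbb E\Lambda\le2n_*$.

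Under the null, $h(S_i)=0$ almost surely. Thus $\mathbb ET_1^2\le2D$ and $\mathbb ET_2^2\le C\,\mathbb E\Lambda$. Chebyshev's inequality and a union bound over degrees give Type I error $O(1/d)$.

Under the alternative, the terms of $n\operatorname{dep}(P)$ belonging to some one degree sum to at least $d^{r+4}t$. A ball of radius $r+2$ has at most $2d^{r+2}$ nodes. For that degree, therefore, $m\int|h|\,d\mu\ge d^2t/32\ge t$. Condition on $S_1,\dots,S_m$. With probability at least $1-2/d$ we have $\Lambda\le dn_*$, which we now assume. There are two cases.

*Case 1: $m\int_{\mathcal A^c}|h|\,d\mu\ge t/2$.* The sum of $|h(S_i)|$ over $i>m$ with $S_i\notin\mathcal A$ has variance at most its mean. It is thus at least $t/4$ with probability $1-o(1)$. All these indices have $\Pi_{ii}\le1/2$. Apply Lemma 3 conditionally on all the $S_i$; its hypothesis holds by Lemma 1(b). Cauchy–Schwarz gives $A\ge t^2/(32n)\ge d^4\sqrt D/32$. Hence $T_1>d\sqrt D$ with probability $1-o(1)$.

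*Case 2: $m\int_{\mathcal A}|h|\,d\mu\ge t/2$.* For a cell $c$, let $\lambda_c=m\mu(\mathcal A\cap c)$, and let $\mathbb E_c$ denote expectation given $S\in\mathcal A\cap c$. Put $a_c=\mathbb E_c|h|$, so that $\sum_c\lambda_ca_c\ge t/2$. A pair from this cell contributes a bounded term with mean
$$\gamma_c=\|\mathbb E_c[h(S)L_S]\|^2\ge(\mathbb E_ch^2)^2\ge a_c^4 .$$
The first inequality follows by taking the inner product with the vector that represents $h$ in Lemma 1(a).

The number $N_c$ of available points is binomial with $m$ trials and mean $\lambda_c$. It satisfies $\mathbb E\lfloor N_c/2\rfloor\ge\lambda_c^2/(C(1+\lambda_c))$. Indeed, the expectation is at least $(\lambda_c-1)/2$, and it is also at least $\mathbb P(N_c\ge2)\ge(1-e^{-\lambda_c/3})^2$. Two applications of Cauchy–Schwarz give
$$\mathbb ET_2\ge\frac1C\sum_c\frac{\lambda_c^2a_c^4}{1+\lambda_c}\ge\frac{(\sum_c\lambda_ca_c)^4}{C(D+\Lambda)\Lambda^2}\ge\frac{d^5\sqrt{n_*}}{C'} .$$
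Given which points fall in each $\mathcal A\cap c$, the terms of $T_2$ are independent. The expected conditional variance is therefore at most $C\Lambda$. The conditional mean is $\sum_c\gamma_c\lfloor N_c/2\rfloor$. Resampling one point changes it by at most $C$, and changes it at all with probability at most $2\Lambda/m$. By Efron–Stein, its variance is at most $C\Lambda$ as well. Hence $\operatorname{Var}T_2\le Cdn_*$, and $T_2>d\sqrt{n_*}$ with probability $1-o(1)$. ∎

**Proof of Theorem 4.** Let $\varepsilon$ be the stated separation, and put $\delta=4\sqrt{\log n/d}$. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, the observed neighborhoods have $W_1$-diameter at most $\delta$ with probability at least $1-2/n$. Fix a finite $\delta$-net of $\mathcal M_d$. Let $\mathcal X$ be the first ball of radius $2\delta$ about a net point that contains all the neighborhoods, and accept if there is none. Lemma 1 with $R=256\log n$ gives a space $V$ with $D=e^{(1+o(1))B(n)}$.

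Choose a maximal family of disjoint node pairs $(u_i,v_i)$ in which the two members of a pair have no common neighbor. Any two unpaired nodes share a neighbor, so at most $d^2\le n/4$ nodes are unpaired. Let $Z_i=(Y_{u_i}-Y_{v_i})/2$, and let $\Pi$ project onto the vectors $(\psi(\sigma_X(u_i))-\psi(\sigma_X(v_i)))_i$ with $\psi\in V$. Reject if the statistic $T$ of Lemma 3 exceeds $\sqrt{D\log n}$. That lemma applies conditionally on the attributes and gives Type I error at most $2/\log n$.

Under the alternative, Jensen's inequality gives $\mathbb E|\theta_i|\ge\varepsilon/2$, so $\mathbb E\|\theta\|_1\ge3n\varepsilon/16$. Each attribute enters at most $d$ of the $\theta_i$. Applying Cauchy–Schwarz to each Hoeffding component gives
$$\operatorname{Var}\|\theta\|_1\le d\sum_i\operatorname{Var}|\theta_i|\le d\,\mathbb E\|\theta\|_1 .$$
Since $d=o(n\varepsilon)$, we have $\|\theta\|_1\ge n\varepsilon/8$ with probability $1-o(1)$. At most $2D$ leverages exceed $1/2$, so on this event
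$$A\ge(\|\theta\|_1-2D)^2/(2n)\ge n\varepsilon^2/C.$$
This is of larger order than $\sqrt{D\log n}$, and Lemma 3 completes the proof. ∎

### A.3 Constructing Aggregation Functions

For a real polynomial $p$, let $p^\sharp(u)=\mathbb E\,p(u+\mathrm is\xi')$ with $\xi'$ standard normal. This is a real polynomial. Rotation invariance of $\xi+\mathrm i\xi'$ gives $\mathbb E\,p^\sharp(t+s\xi)=p(t)$.

Suppose $p$ has degree $j\ge1$ and mean square at most $2$ under the uniform law on $[-1,1]$. Its Legendre expansion shows that its coefficients have absolute sum at most $C^j$. Gaussian moment bounds then give, for each fixed $\rho\ge2$,
$$\|p^\sharp(t+s\xi)\|_\rho\le(C_\rho j)^{j/2}\qquad(|t|\le1).\tag{6}$$
Fix $\eta\in(0,1/3)$ for the rest of this subsection.

**Lemma 5.** *As $d\to\infty$, there are laws $(\pi_c)_{c\in\mathcal C}$ on $[-1,1]$, with densities in $[1/2,3/2]$ relative to the uniform law, such that $\log|\mathcal C|\ge((1-\eta)^2-o(1))H(d)$. Moreover, a symmetric decoder $\hat c:\mathbb R^d\to\mathcal C$ satisfies*
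$$\mathbb P(\hat c(x+s\xi)\ne c)\le e^{-d^\eta/2}\qquad\text{when }x\sim\pi_c^{\otimes d}.$$

*Proof.* Let $P_j$ be the orthonormal Legendre polynomials, so that $|P_j|\le\sqrt{2j+1}$. With $C_2$ from (6), put
$$J=\lfloor(1-\eta)\log d/\log\log d\rfloor,\qquad h_j=3(C_2j)^{j/2}d^{-(1-\eta)/2}.$$
Let $\pi_c$ have relative density $1+\sum_{j=1}^Jc_jP_j$, where $c_j\in h_j\mathbb Z\cap[0,1/(4J^2)]$. Then
$$J\log d\ge\log|\mathcal C|\ge\sum_{j\le J}\log\frac1{4J^2h_j}=((1-\eta)^2-o(1))H(d).$$
Let $q_c$ be the density of $\pi_c*N(0,s^2)$, so that $\int P_j^\sharp q_c=c_j$. If $c_j\ne c_j'$, then Cauchy–Schwarz and (6) give
$$h_j\le2(C_2j)^{j/2}\|\sqrt{q_c}-\sqrt{q_{c'}}\|_2 .$$
Hence $\int\sqrt{q_cq_{c'}}\le1-d^{\eta-1}$. The maximum likelihood decoder thus errs with probability at most $|\mathcal C|e^{-d^\eta}$. ∎

By averaging, for each $c$ we can fix a point $x^c$ with $\mathbb P(\hat c(x^c+s\xi)\ne c)\le e^{-d^\eta/2}$.

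Say that points $x^1,\dots,x^D$ are *$\alpha$-interpolated* if every vector in $[-\alpha,\alpha]^D$ equals $(f(x^i))_i$ for some $f\in\mathcal F_d$. It suffices that each sign vector $\omega$ admit an $f$ with $\omega_if(x^i)\ge\alpha$ for all $i$. Indeed, $\mathcal F_d$ is convex, and the convex hull of these value vectors has support function at least $\alpha\|\cdot\|_1$.

**Lemma 6.** *(a) The points $(x^c)_{c\in\mathcal C}$ are $(1-2e^{-d^\eta/2})$-interpolated.*

*(b) If $d\ge\log n$, some $\exp\{((1-\eta)^2-o(1))(H(d)+B(n))\}$ points are $n^{-1/2+\eta/5}$-interpolated.*

*Proof.* For (a), take $g(u)=\omega_{\hat c(u)}$.

For (b), use Lemma 5 if $d^\eta\ge(\log n)^2$. Otherwise $H(d)=o(B(n))$, and we use only the uniform law with the trivial decoder. In both cases the decoding error is negligible. All estimates below are uniform in $c$ and $d$.

*A polynomial family.* Put $N=\lfloor2(1-\eta)\log n/\log\log n\rfloor\le d$ and $K=\sqrt N\log^2N$. Consider the partitions $\lambda$ of integers at most $N$ with all parts at most $K$, including the empty partition. Let $M$ be their number. A partition of $N$ has at most $N/K$ parts larger than $K$, and these can be chosen in at most $(N+1)^{N/K}=e^{o(\sqrt N)}$ ways. Therefore
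$$\log M=(\sqrt{1-\eta}+o(1))B(n),$$
and in particular $M=n^{o(1)}$.

Fix $c$, and let $p_0=1,p_1,\dots$ be the orthonormal polynomials of $\pi_c$. Let $O_\lambda$ be the set of distinct rearrangements of $\lambda$ after padding with zeros to length $d$. The symmetric polynomials
$$\psi_\lambda(x)=|O_\lambda|^{-1/2}\sum_{\mathbf j\in O_\lambda}\prod_ip_{j_i}(x_i)$$
are orthonormal under $\pi_c^{\otimes d}$. Define $\psi_\lambda^\sharp$ by replacing each $p_j$ with $p_j^\sharp$. Then $\mathbb E\psi_\lambda^\sharp(x+s\xi)=\psi_\lambda(x)$.

*Moments.* We use the following inequality of Rio (2009): if $\rho\ge2$ and $\mathbb E[F_2\mid F_1]=0$, then
$$\|F_1+F_2\|_\rho^2\le\|F_1\|_\rho^2+(\rho-1)\|F_2\|_\rho^2.$$
Applied one coordinate at a time, it gives $\|F\|_\rho^2\le\sum_I(\rho-1)^{|I|}\|F_I\|_\rho^2$ for the Hoeffding decomposition of a function of independent variables.

Let $U=x+s\xi$ with $x\sim\pi_c^{\otimes d}$. If $\lambda$ has $k$ parts, then $\psi_\lambda^\sharp(U)$ has $\binom dk$ Hoeffding components. Each consists of $|O_\lambda|/\binom dk\le2^N$ terms. By (6), for every fixed $\rho$,
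$$\|\psi_\lambda^\sharp(U)\|_\rho\le(2\rho C_\rho K)^{N/2}=n^{(1-\eta)/2+o(1)}.$$
The same final bound holds for $\Psi_c=\sum_\lambda|\psi_\lambda^\sharp|$. Note that $\Psi_c\ge1$.

*Truncation.* Define
$$\mathcal U_c=\{u:\hat c(u)=c,\ \Psi_c(u)\le n^{1/2-\eta/3}\},$$
$$\mathcal X_c=\big\{x\in[-1,1]^d:\mathbb E[\Psi_c(x+s\xi);\,x+s\xi\notin\mathcal U_c]\le1/n\big\}.$$
Markov's inequality with arbitrarily large $\rho$ shows that $\mathbb P(U\notin\mathcal U_c)$ is negligible. By Cauchy–Schwarz and Markov's inequality, so is $\mathbb P(x\notin\mathcal X_c)$. For $\psi=\sum_\lambda a_\lambda\psi_\lambda$, orthonormality gives
$$\|a\|_2^2\le\sup_{\mathcal X_c}\psi^2+\|a\|_2^2\,\|\Psi_c(U)\|_4^2\,\mathbb P(x\notin\mathcal X_c)^{1/2}.$$
Hence $\|a\|_2\le2\sup_{\mathcal X_c}|\psi|$. In particular, the $\psi_\lambda$ are linearly independent on $\mathcal X_c$.

*Interpolation.* Choose $M$ points of $\mathcal X_c$ at which $|\det(\psi_\lambda(x^i))|$ is at least half its supremum. By Cramer's rule, the associated Lagrange functions are bounded by $2$ on $\mathcal X_c$. Any signs at these points are therefore the values of some $\psi_c=\sum_\lambda a_\lambda\psi_\lambda$ with $\|a\|_2\le4M$.

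Do this for every $c$. Put $\alpha=n^{-1/2+\eta/4}$ and $g=\alpha\sum_c\mathbf 1_{\mathcal U_c}\psi_c^\sharp$. The sets $\mathcal U_c$ are symmetric and disjoint, so $g$ is symmetric and $|g|\le4Mn^{-\eta/12}\le1$. Its smoothing $f$ satisfies
$$|f(x)-\alpha\psi_c(x)|\le(1+4M\alpha)/n\le\alpha/2\qquad(x\in\mathcal X_c).$$
Thus $|\mathcal C|M$ points are $(\alpha/2)$-interpolated. ∎

**Proof of Theorem 1.** The upper bound is Lemma 1(b). Suppose a space has dimension less than the number of points in Lemma 6(b). Then some nonzero vector $y$ is orthogonal to all its value vectors at those points. Choose $f\in\mathcal F_d$ with $f(x^i)=n^{-1/2+\eta/5}\operatorname{sign}(y_i)$. Taking the inner product with $y$ shows that $f$ is at uniform distance at least $n^{-1/2+\eta/5}$ from the space. Let $\eta\to0$. ∎

The last two phases also require linear functions within each cell.

**Lemma 7.** *Let $d$ be as in Theorem 2, and fix an integer $\ell\ge1$. There are continuous maps $z\mapsto x^c(z)$, $c\in\mathcal C$, from the unit ball of $\mathbb R^{\ell+1}$ to $\mathcal M_d$ with the following property. For any vectors $\tau_c$ with $\|\tau_c\|\le d^{-2}$, some $f\in\mathcal F_d$ makes $\sup_{c,z}|f(x^c(z))-\langle\tau_c,z\rangle|$ negligible, uniformly in the $\tau_c$.*

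*Proof.* We vary only the first $\ell+1$ coordinates of $x^c$. Their first $\ell+1$ power sums have a nonsingular Vandermonde Jacobian at any point with distinct coordinates. The inverse function theorem gives a constant $\delta_1>0$, numbers $\mu_j^c\in[-d,d]$, and maps $x^c(z)$ with
$$\sum_ix_i^c(z)^j=\mu_j^c+\delta_1z_j\qquad(1\le j\le\ell+1).$$
The likelihood ratio of $x^c(z)+s\xi$ to $x^c+s\xi$ has bounded second moment. By Cauchy–Schwarz, the decoding error at $x^c(z)$ is still negligible.

With $Q_j(t)=t^j$, put
$$g_c(u)=\delta_1^{-1}\sum_j\tau_{c,j}\Big(\sum_iQ_j^\sharp(u_i)-\mu_j^c\Big).$$
At $u=x^c(z)+s\xi$, this has mean $\langle\tau_c,z\rangle$ and bounded second moment. Outside a negligible event we have $\max_i|\xi_i|\le\log n$, and then $|g_c(u)|\le C(\log n)^{\ell+1}/d\le1$. Let $g(u)$ be $g_{\hat c(u)}(u)$ clipped to $[-1,1]$. It equals $g_c(u)$ outside a negligible event, and Cauchy–Schwarz finishes the proof. ∎

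### A.4 Lower Bounds

**The network.** Consider any law of a pair $(S,Y)$ on $\mathcal M_d\times\{-1,1\}$ with $\mathbb E[Y\mid S]=f(S)$ and $f\in\mathcal F_d$. Put $m=2\lfloor(n-2)/(2d)\rfloor$ and take $m/2$ disjoint copies of $K_{d,d}$. For each of the $m$ sides, draw an independent pair $(S,Y)$. Assign $S$ in random order as the attributes of that side, and give outcome $Y$ to every node on the opposite side. Put the remaining nodes on a path, with zero attributes and independent fair outcomes.

For $3\le d=o(n)$, this satisfies A1–A4 and has
$$\operatorname{dep}=(1-o(1))\,\mathbb E|f(S)-\mathbb Ef(S)|.$$
The data are a randomized function of $m$ i.i.d. pairs. To show that the risk tends to $1$, it therefore suffices to give two priors whose mixtures of $m$ pairs have total variation distance $o(1)$. The first must consist of null laws. The second must give the required dependence with probability $1-o(1)$.

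**Proof of Theorem 3.** In the stated range, the dimension in Lemma 4 is at most $n^{1/2+o(1)}$. That lemma gives the upper bound, since $\log d=o(H(d))$.

For the lower bound, let $S$ be uniform on $D$ points that are $\alpha$-interpolated, with $D$ even. Group the points in pairs. Put $a=D^{1/4}/(\sqrt n\log n)$ and suppose $a\le\alpha$. Under the null, $f=0$. Under the alternative, $f$ takes the values $a\omega_i$ and $-a\omega_i$ on the $i$th pair, where the $\omega_i$ are independent fair signs. Then $\mathbb E|f-\mathbb Ef|=a$, and with an independent copy $\omega'$,
$$1+\chi^2=\mathbb E\Big(1+\frac{2a^2}D\sum_{i\le D/2}\omega_i\omega_i'\Big)^m\le e^{m^2a^4/D}\to1 .$$

Take $D$ to be an even integer nearest to $\exp\{(1-3\eta)(H(d)+B(n))\}$. If $H(d)\le(\log n)^{3/4}$, then $a=n^{-1/2+o(1)}$ and Lemma 6(b) supplies the points. Otherwise $B(n)=o(H(d))$ and $a=o(1)$, so Lemma 6(a) supplies them. Let $\eta\to0$. ∎

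This lower bound remains valid in the setting of Theorem 2(a), where we still have $a=o(1)$.

**Decoy cells.** Consider $D$ cells. Each independently draws a parameter from a common prior, and the parameter determines a law for a position in the cell and an outcome. Let $\nu_j$ be the law of $j$ draws from one cell, averaged over the parameter. Let $\nu_j^0$ be the same law with the outcomes replaced by independent fair signs. Put $\chi_j=\chi^2(\nu_j\|\nu_j^0)$. The likelihood ratio is at most $2^j$, so $\chi_j\le2^j$.

Let $0<\lambda\le\min(1,2m/D)$. Independently, make each cell a *decoy* with probability $\lambda/\log n$. A decoy has weight $1$ and fair outcomes. Every other cell has weight $\lambda$. Add one extra point with weight $2m-D\lambda$ and fair outcomes. Normalizing the weights defines a random alternative. The random null is the same with all outcomes fair. By Markov's inequality, the non-decoy cells have total probability
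$$(1+o_P(1))D\lambda/(2m).\tag{7}$$

**Lemma 8.** *If $m\to\infty$ and $D\log n\sum_{j\ge1}\lambda^{2j-1}\chi_j/j!\to0$, then the two mixtures of $m$ draws have total variation distance $o(1)$.*

*Proof.* Draw from each cell, and from the extra point, a Poisson number of samples with mean equal to its weight. The total weight is at least $2m$. With probability $1-o(1)$ there are at least $m$ samples, and a random ordered selection of $m$ of them is then i.i.d. from the normalized law. It thus suffices to compare the Poisson experiments.

In these, the cells are independent under both mixtures. The probability that a given cell has $j$ samples is at least $\lambda/(e\,j!\log n)$, because of the decoys. The probability that it is a non-decoy with $j$ samples is at most $\lambda^j/j!$. The $\chi^2$ divergence for one cell is therefore at most $e\log n\sum_j\lambda^{2j-1}\chi_j/j!$. Finally, $1+\chi^2$ is multiplicative over cells. ∎

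**Proof of Theorem 2.** Here $d=n^{o(1)}$, $m=n^{1-o(1)}$, and $H(d)=(\kappa/2+o(1))\log n$.

*Part (b).* For small fixed $\delta,\eta>0$, Lemma 6(a) supplies $D=\lfloor n^{3/2+\delta}\rfloor$ points. Treat each as a cell, and take $\lambda=2m/D$, so that no extra point is needed. Fix $\alpha\in(\varepsilon,1)$. On non-decoy cells let $f=\alpha\omega_c$, with independent fair signs $\omega_c$. Then $\chi_1=0$, and the quantity in Lemma 8 is $O(m^3\log n/D^2)=o(1)$. By (7), $\mathbb E|f(S)|\to\alpha$ in probability. Also $\mathbb Ef(S)\to0$ in probability, since its variance over the signs is at most $1/D$. Hence $\operatorname{dep}\to\alpha$ in probability, which proves (b).

*Part (a).* Lemma 4 gives
$$\varepsilon^*\le n^{\kappa/8-1+o(1)}\max\{n^{1/2},\min(n,n^{\kappa/2})^{5/8}\}=n^{-\beta(\kappa)+o(1)}.\tag{8}$$
The proof of Theorem 3 gives the lower bound corresponding to the first term of the maximum. It remains to match the second.

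Fix a small $\delta>0$ and set
$$D=\lfloor n^{\kappa/2-\delta}\rfloor,\quad\lambda=n^{-\delta}\min(1,m/D),\quad a=n^{-\delta}(D\lambda^3)^{-1/8},\quad\ell=\lceil1/\delta\rceil+4 .$$
Since $0<\kappa<3$, we have $D\lambda^3\ge1$ for small $\delta$, and so $a\le1$.

*An ideal experiment.* The parameter of a cell is a vector $\theta\sim N(0,I_\ell)$ and a fair sign $\omega$. A draw uses a fresh vector $w\sim N(0,I_\ell)$ and a hidden fair sign $\zeta$. Its position is $(w,y)$, where
$$y=\langle\theta,w\rangle+a\zeta,$$
and its outcome has mean $d^{-3}a\omega\zeta$. Expand the likelihood ratio of $j$ draws in products of outcomes. Averaging over $\omega$ removes the odd products, which leaves
$$\chi_j\le\sum_{\emptyset\ne I\subseteq[j],\ |I|\text{ even}}a^{2|I|}\;\mathbb E\Big(\mathbb E\Big[\prod_{i\in I}\zeta_i\,\Big|\,(w_i,y_i)_{i\le j}\Big]\Big)^2 .$$
In particular $\chi_1=0$. We claim that $\chi_j\le Ca^8$ for $j\le\ell-4$. Terms with $|I|\ge4$ are at most $a^8$. It therefore suffices to bound the expectation for $I=\{1,2\}$ by $Ca^4$.

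Revealing $\zeta_3,\dots,\zeta_j$ can only increase this expectation. It also reveals $\langle\theta,w_i\rangle$ for $i\ge3$. After subtraction of a known vector, $(y_1,y_2)$ becomes
$$y'=\Gamma^{1/2}N+a(\zeta_1,\zeta_2).$$
Here $N\sim N(0,I_2)$ is independent of the signs and of everything revealed. The matrix $\Gamma$ is the Gram matrix of the projections of $w_1,w_2$ orthogonal to $w_3,\dots,w_j$. Each diagonal entry of $\Gamma^{-1}$ is the reciprocal of a chi-square variable with $\ell-j+1\ge5$ degrees of freedom. Hence $\mathbb E\|\Gamma^{-1}\|^2\le C$.

The posterior of $(\zeta_1,\zeta_2)$ is proportional to $\exp(h_1\zeta_1+h_2\zeta_2+h_0\zeta_1\zeta_2)$, where
$$(h_1,h_2)=a\Gamma^{-1}y',\qquad h_0=-a^2(\Gamma^{-1})_{12}.$$
The posterior mean of $\zeta_1\zeta_2$ is $1$-Lipschitz in $h_0$, and it equals $\tanh h_1\tanh h_2$ at $h_0=0$. Put $\varrho=a^2\|\Gamma^{-1}\|$. Then $|h_0|\le\varrho$ and $\|(h_1,h_2)\|\le\sqrt\varrho\,\|N\|+\sqrt2\varrho$. So the posterior mean has absolute value at most $C\varrho(1+\|N\|^2)$ when $\varrho\le1$, and this bound is trivial when $\varrho>1$. Its second moment is thus at most $Ca^4$, which proves the claim.

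The quantity in Lemma 8 is now at most
$$CD\log n\,(\lambda^3a^8+\lambda^{2\ell-7})\le C\log n\,(n^{-8\delta}+Dn^{-2})\to0 .$$

*Realization in $\mathcal F_d$.* Apply Lemma 7 with $\eta$ small enough that $|\mathcal C|>D$. In cell $c$, map the position $(w,y)$ to $x^c(z)$ with $z=(w,y)/\log^3n$, using $z=0$ if this vector leaves the unit ball. On a non-decoy cell take
$$\tau_c=d^{-3}(\log n)^3\,\omega\,(-\theta,1),\qquad\text{so that}\qquad\langle\tau_c,z\rangle=d^{-3}a\omega\zeta .$$
Take $\tau_c=0$ on the decoys, and on one further codeword that supplies the extra point.

Outside a negligible prior event, every $\theta$ has norm at most $\log n$. Then $\|\tau_c\|\le d^{-2}$, and a draw leaves the unit ball with negligible probability. Lemma 7 gives an $f\in\mathcal F_d$ whose law of $m$ draws is within negligible total variation distance of the image of the ideal alternative. The image of the ideal null has $f=0$. The realized mixtures are therefore asymptotically indistinguishable.

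Since $\zeta$ is fair, $\mathbb Ef(S)$ is negligible. By (7), with probability $1-o(1)$,
$$\operatorname{dep}\ge\frac{aD\lambda}{4d^3m}\ge n^{\kappa/8-1-O(\delta)}\min(n,n^{\kappa/2})^{5/8}.$$
Letting $\delta\to0$ matches the second term of (8). ∎
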